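# Sharp Robustness Limits for Distributed Strongly Convex Optimization through Diffusive Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $n$ nodes, diffusively coupled over a fixed connected undirected graph, that must reach the minimizer of a sum of private smooth strongly convex costs over a common convex set with nonempty interior. Each node measures only its own state and is subject to worst-case additive disturbances. We determine what arbitrary nonlinear, time-varying controllers with memory can achieve. For $1\le p<\infty$ and any regular rate $r$, such as a power with logarithmic factors, convergence under all $L^p$ disturbances is compatible with an undisturbed error $O(r(t))$ if and only if $\int_0^\infty r^p=\infty$. For disturbances ultimately bounded by $\delta$, the best ultimate error has order $\delta$. If the undisturbed states must come to rest, it is $\delta^{n/(2n-1)+o(1)}$, with exact order $\delta^{n/(2n-1)}$ for rational weights. For linear controllers on unconstrained problems it has order $\delta^{1/2}$. Our constructions use a common clock, and those that improve on $\delta^{1/2}$ know the graph, the cost class and $\delta$.

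**Keywords:** Convex Optimization; Persistence Condition; Robustness; Fundamental Limit; Multi-agent System.

## 1. INTRODUCTION

In distributed optimization, a group of nodes minimizes a sum of costs, each of which is known to one node. The basic method combines averaging with local gradient steps; see Nedic and Ozdaglar (2009) and, for set constraints, Nedic et al. (2010). Liu et al. (2014) analyzed the continuous-time protocol

$$\dot x_i=\sum_j a_{ij}(x_j-x_i)-\alpha(t)\nabla f_i(x_i)+P_{\mathcal X}(x_i)-x_i. \tag{1}$$

For strictly convex costs and a compact set $\mathcal X$, they proved convergence under the persistence condition $\alpha\to0$, $\int_0^\infty\alpha=\infty$, without square integrability. Wang et al. (2018) treat such gains in discrete time. In the application of Liu et al., the nodes are rooms and heat exchange supplies the averaging term, so no messages are sent. Heat passing through the outer walls is left out of their model.

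The vanishing gain makes (1) slow. For smooth strongly convex costs, exponential convergence is possible while exchanging only the decision variable; see Lu and Tang (2012), Kia et al. (2015) and Shi et al. (2015). These methods rely on a conserved quantity that disturbances can corrupt. The algorithm of Wang and Elia (2010) is input-to-state stable, as shown in discrete time by Bin et al. (2022), but it exchanges a second vector. The self-healing methods of Donato Ridgley et al. (2021) exchange an internal variable instead of the decision variable.

The limitations known to us concern particular algorithms or linear classes; see Sundararajan et al. (2019) for optimization, and Bamieh et al. (2012) and Tegling and Sandberg (2019) for consensus under noise. They leave open whether some other controller could be both fast and robust when the decision variable is all that passes between nodes.

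This paper answers that question for smooth strongly convex costs, a common constraint set with nonempty interior, and a fixed connected undirected graph.

1. A controller that converges under all $L^p$ disturbances cannot have an undisturbed error in $L^p$ on every problem. Conversely, every regular rate outside $L^p$ is attained by an explicit controller. For $p=1$, the persistence condition is therefore the exact restriction on the rate, whatever the controller. For $p=2$, the rate must fail to be square integrable.

2. Under disturbances ultimately bounded by $\delta$, the optimal error exponent is $1/2$ for linear controllers without constraints, $n/(2n-1)$ for controllers that come to rest, and $1$ for all controllers. Thus nonlinearity helps, but a controller with error $O(\delta)$ must keep oscillating on some undisturbed problems.

3. Suppose that the decision variable has dimension $m$ and that $k\le m(n-1)/n$ bounded auxiliary variables are also exchanged. The exponent for controllers that come to rest becomes $n(m+k)/((2n-1)m)$. When $n>m$, such controllers need the doubled exchange of Wang and Elia to reach error $O(\delta)$.

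The lower bounds adapt the cut-and-paste argument of message-space theory and communication complexity (Mount and Reiter (1974), Kushilevitz and Nisan (1997)). The controller in the first result combines the integral action of Kia et al. (2015), a leak as in Weitenberg et al. (2019), and the multiplier dynamics of Dhingra et al. (2019), with gains scaled according to $p$. The nonlinear constructions signal through the plant, an idea going back to Witsenhausen (1968). They check a stored certificate, as in silent stabilization and proof labeling (Dolev et al. (1999), Korman et al. (2010)). Their main new ingredient is the code in Lemma 8. Its extension to irrational weights borrows the use of monomials from interference alignment (Motahari et al. (2014)).

We use the following notation. The Euclidean norm is $|\cdot|$, and $\mathsf e$ is a fixed unit vector of $\mathbb R^m$. For a stacked vector $x=(x_1,\dots,x_n)$, put $\|x\|=\max_i|x_i|$ and $\nabla f(x)=(\nabla f_i(x_i))_i$. Matrices of order $n$ act blockwise on stacked vectors. The all-ones vector is $\mathbf 1$, $J=\mathbf 1\mathbf 1'/n$, and $\Pi=I-J$. Positive constants $c,C$ may change from line to line and never depend on $t$ or $\delta$.

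## 2. PRELIMINARIES

### 2.1 Graph Theory

Let $a_{ij}=a_{ji}\ge0$, with $a_{ii}=0$, be the weights of a connected graph. Let $L$ be its Laplacian and $\bar a=\max_i\sum_ja_{ij}$. The pseudoinverse $L^+$ is positive definite on $\mathbf 1^\perp$, and $L^+L=\Pi$.

**Lemma 1.** We have $\|e^{-(I+L)t}x\|\le e^{-t}\|x\|$. The matrix $\Gamma=(I+L)^{-1}$ is symmetric and stochastic with positive entries. Hence $\mathcal L=I-\Gamma$ is also the Laplacian of a connected undirected graph, and it is rational if $L$ is.

**Proof.** For $t>0$, the matrix $e^{-Lt}$ is symmetric and stochastic with positive entries, and $\Gamma=\int_0^\infty e^{-t}e^{-Lt}dt$. ∎

### 2.2 Convex Analysis

Let $\mathcal X\subseteq\mathbb R^m$ be closed and convex with $0\in\mathcal X$, and let $P_{\mathcal X}$ be the projection onto it. The map $\Psi=I-P_{\mathcal X}$ is firmly nonexpansive:

$$|\Psi(x)-\Psi(y)|^2\le\langle\Psi(x)-\Psi(y),x-y\rangle. \tag{2}$$

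Fix $0<\mu\le\Lambda$ and $G>0$. Let $\mathcal F$ be the class of $\mu$-strongly convex functions on $\mathbb R^m$ whose gradients are $\Lambda$-Lipschitz and have norm at most $G$ at the origin.

**Lemma 2.** Let $F$ and $\hat F$ be sums of $n$ members of $\mathcal F$, with minimizers $x^*$ and $\hat x$ over $\mathcal X$. Then $|x^*|\le G/\mu$ and

$$n\mu|\hat x-x^*|\le|\nabla F(\hat x)-\nabla\hat F(\hat x)|.$$

**Proof.** Strong convexity and optimality of $x^*$ give $n\mu|y-x^*|^2\le\langle\nabla F(y),y-x^*\rangle$ for $y\in\mathcal X$. Take $y=0$ for the first claim. For the second, take $y=\hat x$ and use $\langle\nabla\hat F(\hat x),\hat x-x^*\rangle\le0$. ∎

### 2.3 A Comparison Lemma

**Lemma 3.** Let $V\ge0$ be locally absolutely continuous and satisfy $\dot V\le\kappa(h-V)+g$ for almost all large $t$. Suppose that $\kappa,h,g\ge0$ are locally integrable, $\int^\infty\kappa=\infty$ and $\int^\infty g<\infty$. Then $\limsup V\le\limsup h$.

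**Proof.** For large $t_0$, variation of constants gives

$$V(t)\le V(t_0)e^{-\int_{t_0}^t\kappa}+\sup_{[t_0,\infty)}h+\int_{t_0}^\infty g.$$

Let $t\to\infty$ and then $t_0\to\infty$. ∎

## 3. PROBLEM STATEMENT

The nodes seek the minimizer $x^*$ of $F=\sum_{i=1}^nf_i$ over $\mathcal X$. Their dynamics are

$$\dot x_i=\sum_ja_{ij}(x_j-x_i)+u_i+w_i, \tag{3}$$

where $u_i$ is the control and $w_i$ is an unknown locally integrable disturbance. The error is $E(t)=\max_i|x_i(t)-x^*|$. We assume the following.

**A1:** $\mathcal X$ is closed and convex, with the origin in its interior. The case $\mathcal X=\mathbb R^m$ is allowed.

**A2:** Each $f_i$ belongs to $\mathcal F$.

**A3:** The graph is fixed, undirected and connected, and $n\ge2$.

Choose $0<\rho\le G/\mu$ such that $\mathcal X$ contains the closed ball of radius $\rho$ about the origin. A *test problem* has costs $f_i=g_{\theta_i}$, where $g_\theta(x)=\frac\mu2|x-\theta|^2$ and $|\theta_i|\le\rho$. Its optimum is the mean of the $\theta_i$.

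A *controller* assigns to each node $i$ and cost $f_i$ a set $\mathcal C_i(f_i)$ of pairs of signals $(x_i,u_i)$ on $[0,\infty)$. A *run* is a locally absolutely continuous solution of (3) with $(x_i,u_i)\in\mathcal C_i(f_i)$ for all $i$. We require a run to exist for every problem, initial state and disturbance.

This definition includes every well-posed feedback from the history of $x_i$ to $u_i$. The feedback may depend on time, the index $i$, the graph, $\mathcal X$ and $\mathcal F$. All controllers constructed below are causal.

A controller *tolerates $L^p$* if $E(t)\to0$ on every run with $w\in L^p$. It has *accuracy $\varepsilon$ at level $\delta$* if, on every run of every problem,

$$\limsup_{t\to\infty}\|w(t)\|\le\delta\quad\Longrightarrow\quad\limsup_{t\to\infty}E(t)\le\varepsilon. \tag{4}$$

This is the asymptotic gain property associated with input-to-state stability (Sontag and Wang (1996)). It requires recovery from arbitrary transient disturbances, and our lower bounds use this fact.

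A controller is *settling* if $x(t)$ converges on every undisturbed run. For $\mathcal X=\mathbb R^m$, it is *homogeneous* if

$$(x_i,u_i)\in\mathcal C_i(g_\theta)\quad\Longrightarrow\quad(\lambda x_i,\lambda u_i)\in\mathcal C_i(g_{\lambda\theta}),\qquad 0\le\lambda\le1.$$

This includes time-varying controllers of any order whose equations and initialization are linear in states and gradient values.

Let $\mathcal E_{\rm all}(\delta)$, $\mathcal E_{\rm set}(\delta)$ and $\mathcal E_{\rm hom}(\delta)$ be the infimal accuracies at level $\delta$ over all, settling and homogeneous controllers, respectively. The design may depend on $\delta$.

We also consider $k$ *auxiliary variables*. In that case (3) holds in $\mathbb R^{m+k}$, and $E$ measures only the first $m$ coordinates. The conclusion of (4) additionally requires the last $k$ coordinates to be ultimately bounded by a fixed constant $B>0$. The infimal accuracy of settling controllers is then denoted by $\mathcal E^{(k)}_{\rm set}(\delta)$. Unless stated otherwise, $k=0$.

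For $1\le p<\infty$, we propose the following controller. Put $\kappa=\alpha^{p-1}$ and $b=(1,0,\dots,0)'$, and let

$$\begin{aligned}
u_i&=-\nabla f_i(x_i)-v_i-b_i\psi, & v_i&=\xi_i-\kappa x_i,\\
\dot\xi_i&=\dot\kappa x_i+\kappa u_i-\alpha^pv_i, & \xi_i(0)&=\kappa(0)x_i(0),\\
\dot\nu&=\kappa(\psi-\nu),\quad \nu(0)=0, & \psi&=\Psi(x_1+\nu).
\end{aligned} \tag{5}$$

Only node 1 stores $\nu$ and uses $\mathcal X$. No node needs the graph or the constants of $\mathcal F$. The gain satisfies the following condition.

**A4 (persistence of order $p$):** The function $\alpha:[0,\infty)\to(0,1]$ is $C^1$ and nonincreasing, and

$$\alpha\to0,\qquad\int_0^\infty\alpha^p=\infty,\qquad\dot\alpha=o(\alpha^p).$$

Finally, a *regular rate* is a positive, continuous, nonincreasing function $r\to0$ for which $\log r(t)/\log t$ has a limit in $[-\infty,0]$.

## 4. CONVERGENCE ANALYSIS

We first state the main results.

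**Theorem 4.** Suppose A1–A3 hold and $1\le p<\infty$.

(i) If a controller tolerates $L^p$, then among the test problems with any given optimum, at most one has an undisturbed run with $\int_0^\infty E^p<\infty$.

(ii) Under A4, controller (5) tolerates $L^p$, and its undisturbed runs satisfy $E(t)=O(\alpha(t))$.

(iii) Let $r$ be a regular rate. There is a controller that tolerates $L^p$ and has $E(t)=O(r(t))$ on every undisturbed run if and only if

$$\int_0^\infty r(t)^p\,dt=\infty.$$

**Theorem 5.** Suppose A1–A3 hold. A controller with $E\to0$ on every undisturbed run cannot have accuracy below $\rho/n$, even at level zero. Moreover, as $\delta\to0$:

(i) $\mathcal E_{\rm all}(\delta)=\Theta(\delta)$.

(ii) $c\,\delta^{n/(2n-1)}\le\mathcal E_{\rm set}(\delta)\le\delta^{n/(2n-1)-o(1)}$. For rational weights, $\mathcal E_{\rm set}(\delta)=\Theta(\delta^{n/(2n-1)})$.

(iii) If $\mathcal X=\mathbb R^m$, then $\mathcal E_{\rm hom}(\delta)=\Theta(\sqrt\delta)$. This order is attained by (1) with constant gain $\alpha=\sqrt\delta$.

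**Theorem 6.** Suppose A1–A3 hold and $0\le k\le m(n-1)/n$. As $\delta\to0$,

$$c\,\delta^{a_k}\le\mathcal E^{(k)}_{\rm set}(\delta)\le\delta^{a_k-o(1)},\qquad a_k=\frac{n(m+k)}{(2n-1)m}.$$

Section 4.1 proves all the lower bounds, and Section 4.2 completes Theorem 4. Section 4.3 constructs a code, which Sections 4.4 and 4.5 use to complete Theorems 5 and 6.

### 4.1 Lower bounds

**Lemma 7 (splicing).** Let $x$ and $x'$ be undisturbed runs for costs $f$ and $f'$, and fix a node $l$. Replacing $(f_l,x_l,u_l)$ by $(f'_l,x'_l,u'_l)$ in the first run gives a run whose disturbance satisfies

$$\|w(t)\|\le\bar a\|x(t)-x'(t)\|.$$

**Proof.** Each local pair still belongs to the set $\mathcal C_i$ of its cost. Equation (3) holds with

$$w_l=\sum_ja_{lj}(x'_j-x_j),\qquad w_i=a_{il}(x_l-x'_l)\quad(i\ne l).\qquad∎$$

*Integrable errors.* Suppose that distinct test problems $\theta,\theta'$ have the same optimum $x^*$, and that each has an undisturbed run with $E\in L^p$. Tolerance implies that both runs converge to $x^*$. Splice them at a node with $\theta_l\ne\theta'_l$.

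The resulting disturbance lies in $L^p$, and the resulting run converges to $x^*$. However, its optimum is $x^*+(\theta'_l-\theta_l)/n$. This contradiction proves Theorem 4(i). Since infinitely many test problems have optimum zero, necessity in (iii) follows.

*Arbitrary controllers.* Take $\theta=0$ and $\theta'=(\rho\mathsf e,-\rho\mathsf e,0,\dots,0)$. Both have optimum zero, while splicing at node 1 gives optimum $\rho\mathsf e/n$. If both undisturbed runs converge to zero, the spliced run has $w\to0$ and $E\to\rho/n$. This is the first claim of Theorem 5.

Now suppose that the controller has accuracy $\varepsilon$ at level $\delta$. The spliced run has $\limsup\|w\|\le2\bar a\varepsilon$. If $2\bar a\varepsilon\le\delta$, its ultimate distances from both $0$ and $\rho\mathsf e/n$ are at most $\varepsilon$. Therefore

$$\varepsilon\ge\min\{\delta/(2\bar a),\ \rho/(2n)\}.$$

*Homogeneous controllers.* Let $x'$ be an undisturbed run for the same $\theta'$, and put $\lambda=\min\{1,\delta/(\bar a\varepsilon)\}$. By homogeneity, $0$ and $\lambda x'$ are undisturbed runs for $0$ and $\lambda\theta'$. Their splice at node 1 has $\limsup\|w\|\le\delta$. Its optimum is $\lambda\rho\mathsf e/n$, while node 2 stays at zero. Hence $\varepsilon\ge\lambda\rho/n$, which gives

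$$\varepsilon\ge\min\{\rho/n,\ \sqrt{\rho\delta/(n\bar a)}\}.$$

*Settling controllers.* Allow $0\le k\le m(n-1)/n$, and let $\varepsilon>0$ and $\delta\le1$. Consider the test problems with

$$\theta_i\in3n\varepsilon\mathbb Z^m,\quad|\theta_i|\le\rho/n\quad(i<n),\qquad\theta_n=-\sum_{i<n}\theta_i.$$

There are at least $(c/\varepsilon)^{(n-1)m}$ of them, all with optimum zero. Choose one undisturbed run for each. At every node, its limit has decision part of norm at most $\varepsilon$ and auxiliary part of norm at most $B$.

Any two of these limits are more than $\delta/\bar a$ apart in $\|\cdot\|$. Otherwise, splice the two runs at a node $l<n$ where the parameters differ. The disturbance is ultimately bounded by $\delta$, and the new optimum has norm at least $3\varepsilon$. The ultimate error is then at least $2\varepsilon$, contrary to (4).

Comparing volumes gives

$$\varepsilon^{-(n-1)m}\le C(1+\varepsilon/\delta)^{nm}\delta^{-nk}. \tag{6}$$

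Note that $a_k\le1$. If $\varepsilon\le\delta^{a_k}$, the right side of (6) is at most

$$C\delta^{(a_k-1)nm-nk}=C\delta^{-a_k(n-1)m}.$$

Thus $\varepsilon\ge c\delta^{a_k}$ in all cases. This proves the lower bounds in Theorems 5(ii) and 6.

**Remark.** These lower bounds also hold when node $i$ receives each neighbor's state separately, as $x_j+w_{ij}$, and generates its own state by an arbitrary local rule. The splice then requires link errors $|w_{ij}|\le\|x-x'\|$, so the arguments apply with $\bar a$ replaced by 1.

### 4.2 Optimal point convergence

We prove Theorem 4(ii). Equations (3) and (5) give

$$\begin{aligned}
\dot x&=-Lx-\nabla f(x)-v-b\psi+w,\\
\dot v&=\kappa(Lx-w-\alpha v),\qquad\dot\nu=\kappa(\psi-\nu),
\end{aligned} \tag{7}$$

with $v(0)=0$. The right side is globally Lipschitz in the state, so a unique global run exists.

*Step 1: filtering the disturbance.* Let $w\in L^p$. The mean $\bar v=Jv$ satisfies

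$$\dot{\bar v}=-\alpha^p\bar v-\alpha^{p-1}Jw.$$

For any $h>0$, distinguishing the cases $|w|\le h\alpha$ and $|w|>h\alpha$ gives

$$\alpha^{p-1}|w|\le h\alpha^p+h^{1-p}|w|^p.$$

Lemma 3 yields $\limsup|\bar v|\le h$, so $\bar v\to0$. Define $\omega$ by $\dot\omega=-\omega+w$ and $\omega(0)=0$. The same argument with $\alpha\equiv1$ gives $\omega\to0$. Therefore

$$d:=|\omega|+|\bar v|+\alpha\to0.$$

On an undisturbed run, $d=\alpha$.

*Step 2: error coordinates.* Put $\nu^*=-\nabla F(x^*)$ and $v_i^*=-\nabla f_i(x^*)-b_i\nu^*$. Then $Jv^*=0$, and optimality gives $\Psi(x^*+\nu^*)=\nu^*$. Define

$$\chi=x-\mathbf 1x^*-\omega,\qquad\eta=\Pi(v+\kappa\omega)-v^*,\qquad\tilde\nu=\nu-\nu^*,$$

$$\tilde\psi=\Psi(x^*+\nu^*+\chi_1+\tilde\nu)-\nu^*,\qquad\tilde g=\nabla f(\mathbf 1x^*+\chi)-\nabla f(\mathbf 1x^*).$$

Also put $\pi=\tilde\psi-\tilde\nu$ and $\zeta=\eta+b\tilde\nu$. Since $\sum_i\zeta_i=\tilde\nu$, the quantities $|\zeta|$ and $|\eta|+|\tilde\nu|$ are comparable.

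By A4, $\kappa\le1$ and $\dot\kappa/\kappa$ is bounded. Substitution in (7) cancels the terms in $w$ and gives

$$\begin{aligned}
\dot\chi&=-L\chi-\tilde g-\eta-b\tilde\psi+O(d),\\
\dot\eta&=\kappa\big(L\chi-\alpha\eta+O(d)\big),\\
\dot{\tilde\nu}&=\kappa\big(\pi+O(d)\big).
\end{aligned} \tag{8}$$

Inequality (2) implies

$$-\langle\chi_1,\tilde\psi\rangle\le\langle\tilde\psi,\tilde\nu-\tilde\psi\rangle=-\langle\tilde\psi,\pi\rangle. \tag{9}$$

*Step 3: a Lyapunov function.* Let

$$V_0=\tfrac12\big(\kappa|\chi|^2+\langle\eta,L^+\eta\rangle+|\tilde\nu|^2\big).$$

In its derivative, the terms $\langle\chi,\eta\rangle$ cancel. Using $\dot\kappa\le0$, strong convexity and (9), we obtain

$$\dot V_0\le\kappa\big(-\mu|\chi|^2-|\pi|^2+Cd(|\chi|+|\zeta|)\big).$$

Since $\eta+b\tilde\psi=\zeta+b\pi$, equations (8) and Young's inequality also give

$$\frac d{dt}\big(\kappa\langle\chi,\zeta\rangle\big)\le\kappa\big(-\tfrac12|\zeta|^2+C(|\chi|^2+|\pi|^2+d^2)\big).$$

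For a small constant $c_0>0$, the function $V=V_0+c_0\kappa\langle\chi,\zeta\rangle$ therefore satisfies

$$c|\zeta|^2\le V\le C(|\chi|^2+|\zeta|^2),\qquad\dot V\le\kappa(-cV+Cd^2). \tag{10}$$

The right side of (9) is at most $|\tilde\nu|^2/4$. Hence the first equation of (8) gives

$$\frac d{dt}|\chi|^2\le-\mu|\chi|^2+C(V+d^2). \tag{11}$$

*Step 4: convergence and rate.* We have $\int\kappa\ge\int\alpha^p=\infty$. Applying Lemma 3 to (10) and then (11) gives $V\to0$ and $\chi\to0$. Thus $E\to0$.

If $w=0$, then

$$\frac d{dt}\frac V{\alpha^2}\le\kappa\left[\left(-c+\frac{2|\dot\alpha|}{\alpha^p}\right)\frac V{\alpha^2}+C\right].$$

By A4 and Lemma 3, $V=O(\alpha^2)$. The same calculation with (11), using $\dot\alpha/\alpha\to0$, gives $|\chi|=O(\alpha)$. This proves (ii).

For sufficiency in (iii), scale $r$ so that $r\le1$. Regularity and $\int r^p=\infty$ imply $r(t)=t^{-a+o(1)}$ for some $0\le a\le1/p$. Set

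$$\alpha(t)=\frac1{t+1}\int_{t+1}^{2t+2}r(\tau)\,d\tau.$$

This function is $C^1$ and nonincreasing. It satisfies $r(2t+2)\le\alpha(t)\le r(t)$ and $|\dot\alpha|\le2r(t)/(t+1)$. Consequently $\int\alpha^p=\infty$ and

$$|\dot\alpha|/\alpha^p\le t^{-1+(p-1)a+o(1)}\to0.$$

Thus A4 holds, and (ii) completes the proof of Theorem 4. ∎

**Remark.** For $p>1$, no vanishing gain makes (1) itself tolerate $L^p$. Take the test problem $\theta=0$ and successive disjoint intervals $I_j$ of length $2^j$ with $\int_{I_j}\alpha\le1$. Let every $w_i$ equal $2^{-j}\mathsf e$ on $I_j$ and zero elsewhere, so that $w\in L^p$. If $E\to0$, the mean state eventually satisfies $\dot{\bar x}=-\mu\alpha\bar x+w_1$. Integrating over $I_j$ gives the contradiction $o(1)=\mathsf e+o(1)$.

### 4.3 A code that certifies a zero sum

To match (6), the rest state must certify that the local gradients balance, using all $n$ degrees of freedom in each coordinate. The inflows $Lx$ have only $n-1$ degrees of freedom. The next lemma makes use of the remaining one.

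Let $Z_N$ be the set of $q\in\mathbb Z^n$ with $\sum_iq_i=0$ and $|q_i|\le N$. For a map $\sigma:Z_N\to\mathbb R^n$ and a tuple $\mathbf q=(q^1,\dots,q^n)\in Z_N^n$, define the *mismatch*

$$\Delta_i(\sigma,\mathbf q)=\sum_j\mathcal L_{ij}\big(\sigma_j(q^j)-\sigma_j(q^i)\big).$$

Here $q^i$ is the vector that node $i$ believes to be correct. The mismatch is what the node receives minus what it expects.

**Lemma 8.** Let $\gamma>(n-1)/n$. If $\mathcal L$ is rational, $\gamma=(n-1)/n$ is also allowed. There is a constant $C$ such that, for every integer $N\ge1$, some map $\sigma:Z_N\to[-CN^\gamma,CN^\gamma]^n$ satisfies

$$\max_i|\Delta_i(\sigma,\mathbf q)|<1\quad\Longrightarrow\quad\sum_iq_i^i=0 \tag{12}$$

for all $\mathbf q\in Z_N^n$.

**Proof.** *Step 1: $n$ conservation laws from $n-1$ signals.* For $y^1,\dots,y^{n-1}\in\mathbb R^n$, define $H(y)=(h^1,\dots,h^n)$ by

$$h^l=\mathcal Ly^l\quad(l<n),\qquad h_i^n=\sum_{l<n}\big(1_{\{i=l\}}(\mathcal Ly^l)_i-\mathcal L_{il}y_i^l\big).$$

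Symmetry of $\mathcal L$ shows that every $h^l$ has zero sum. The map is local: its entries at node $i$ depend only on the numbers $y_i^l$ and $(\mathcal Ly^l)_i$.

If $H(y)=0$, then $y^l=t_l\mathbf 1$ for some scalars $t_l$, and

$$0=h^n=-\mathcal L(t_1,\dots,t_{n-1},0)'.$$

Hence all $t_l$ vanish. Comparing dimensions shows that $H$ is a bijection onto $(\mathbf 1^\perp)^n$. Let $T$ be the matrix of the orthogonal projection onto this space followed by $H^{-1}$. It is rational if $\mathcal L$ is.

*Step 2: symbols.* Let $W_j\subset\mathbb R$ be the rational span of all products of at most $j$ entries of $\mathcal L$ and $T$, including the empty product 1. Its dimension over $\mathbb Q$ grows at most polynomially in $j$. We can therefore choose $j$ so that the ratio of $D'=\dim W_{j+2}$ to $D=\dim W_j$ is arbitrarily close to 1.

Fix a basis $\beta_1,\dots,\beta_D$ of $W_j$ and an integer $Q\ge2$. Let $\varphi:W_j\to\mathbb Q$ be the $\mathbb Q$-linear map with $\varphi(\beta_l)=Q^{l-1}$. Let $R$ be the least integer with $Q^{DnR}>N$.

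For $q\in Z_N$ and $i<n$, write $q_i$ in base $Q$ with $DnR$ digits, each carrying the sign of $q_i$. Define each digit of $q_n$ as minus the sum of the corresponding digits of the other entries. Replace each block of $D$ consecutive digits $(c_1,\dots,c_D)$ by $\sum_lc_l\beta_l$. This gives zero-sum vectors $h^1(q),\dots,h^{nR}(q)$ with

$$q_i=\sum_{l=1}^{nR}Q^{D(l-1)}\varphi\big(h_i^l(q)\big),\qquad i=1,\dots,n. \tag{13}$$

Apply $T$ to each of the $R$ consecutive groups of $n$ vectors. We obtain $S=(n-1)R$ maps $y^1,\dots,y^S:Z_N\to\mathbb R^n$, called *symbols*. Their entries are $O(Q)$.

Suppose that $\Delta_i(y^l,\mathbf q)=0$ for all $i$ and $l$, and put $\bar y_i^l=y_i^l(q^i)$. Then $(\mathcal L\bar y^l)_i=(\mathcal Ly^l(q^i))_i$. By locality, applying $H$ to the groups of $\bar y$ gives the vectors $(h_i^l(q^i))_i$. These vectors therefore have zero sum, and (13) yields

$$\sum_iq_i^i=0. \tag{14}$$

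*Step 3: packing the symbols.* Every mismatch of a symbol is an integer combination, with coefficients $O(Q)$, of products of an entry of $\mathcal L$, an entry of $T$ and a basis element. These finitely many products lie in $W_{j+2}$, so they generate a free abelian group of rank at most $D'$. All mismatches thus belong to a finite set $\mathcal P$ with

$$|\mathcal P|\le(C_1Q)^{D'}.$$

Here $C_1\ge1$ is independent of $Q$, and for fixed $Q$ the set $\mathcal P$ is independent of $N$.

Call $\lambda\in\mathbb R^{S'}$ *separating* if $|\langle\lambda,\Delta\rangle|\ge1$ for every nonzero $\Delta\in\mathcal P^{S'}$. If $\lambda\in\mathbb R^S$ is separating, then $\sigma=\sum_l\lambda_ly^l$ satisfies (12), by linearity of the mismatch and (14).

Let $\vartheta$ be the least nonzero modulus in $\mathcal P$. Choose $\lambda$ uniformly from $[0,4|\mathcal P|^{S'}/\vartheta]^{S'}$. Each nonzero $\Delta$ violates separation with probability at most $1/(2|\mathcal P|^{S'})$, so a separating vector exists. For fixed $Q$, any $S'$ symbols can therefore be packed into one signal of amplitude

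$$O\big(S'|\mathcal P|^{S'}\big). \tag{15}$$

*Step 4: the amplitude.* Since $Q^{Dn(R-1)}\le N$, for fixed $j$ and $Q$ we have

$$S=O(\log(2N)),\qquad|\mathcal P|^S=O(N^{\gamma_0}),\qquad\gamma_0=\frac{n-1}{n}\cdot\frac{D'}D\cdot\frac{\log(C_1Q)}{\log Q}. \tag{16}$$

If $\gamma>(n-1)/n$, choose first $j$ and then $Q$ so that $\gamma_0<\gamma$. Then (15) gives the claimed amplitude.

If $\mathcal L$ is rational, take $D=1$, $\beta_1=1$ and $Q=\lfloor N^{1/n}\rfloor+1$. Then $R=1$ and $S=n-1$. For a fixed positive integer $d_0$, the set $d_0\mathcal P$ consists of integers of modulus less than some integer $Q_1=O(Q)$. The weights $\lambda_l=d_0Q_1^{l-1}$ are separating, because the lowest nonzero digit is not divisible by $Q_1$. The amplitude is $O(Q^{n-1})=O(N^{(n-1)/n})$. ∎

### 4.4 Ultimate error bounds

We prove the upper bounds in Theorem 5, for small $\delta$.

*Homogeneous controllers.* Let $\mathcal X=\mathbb R^m$ and $u=-\alpha\nabla f(x)$, with $\alpha$ constant. The vector $g=\nabla f(\mathbf 1x^*)$ has zero sum and is bounded uniformly over $\mathcal F^n$. Put $x^\circ=\mathbf 1x^*-\alpha L^+g$. Then

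$$Lx^\circ+\alpha\nabla f(x^\circ)=\alpha\big(\nabla f(x^\circ)-g\big)=O(\alpha^2).$$

Strong convexity gives

$$\frac d{dt}|x-x^\circ|\le-\alpha\mu|x-x^\circ|+C\alpha^2+|w|.$$

Hence $\limsup E\le C(\alpha+\delta/\alpha)$. Taking $\alpha=\sqrt\delta$ proves (iii).

*Signalling through the plant.* In the other two constructions, $u_i=s_i-x_i$. The set-point $s_i$ is constant on each time slot and is bounded by a constant $R_0$ independent of $\delta$. All slots have length $\log((2R_0+3)/\delta)$. The dynamics become

$$\dot x=-(I+L)x+s+w.$$

Assume $\limsup\|w\|\le\delta$. By Lemma 1,

$$\limsup E\le\limsup\|s-\mathbf 1x^*\|+\delta. \tag{17}$$

Eventually $\|w\|\le2\delta$ and $\|x\|\le R_0+3$. Lemma 1 then gives $\|x-\Gamma s\|\le3\delta$ at the end of every sufficiently late slot. The value of $u_i$ at that moment, called its *reading*, satisfies

$$|u_i-(\mathcal Ls)_i|\le3\delta. \tag{18}$$

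Slots are grouped into frames of fixed length. Each node keeps one base set-point during a frame. In the first slot, all nodes apply their base set-points and record their readings.

Every other slot is assigned to one sender. To send the bit 1, the sender adds $13\delta\mathsf e/\min_{i,j}\Gamma_{ij}$ to its base set-point. To send 0, it adds nothing. By (18), the reading of any other node differs from its first reading by at least $7\delta$ for a 1, and by at most $6\delta$ for a 0. Thus all nodes decode all bits correctly in every sufficiently late frame.

For $0<\varepsilon\le1$, the Arzelà–Ascoli theorem gives a finite set $\mathcal F_\varepsilon\subset\mathcal F$ with the following property. Every $f_i\in\mathcal F$ has a representative $\hat f_i\in\mathcal F_\varepsilon$ such that

$$|\nabla f_i(x)-\nabla\hat f_i(x)|\le\varepsilon\qquad(|x|\le G/\mu). \tag{19}$$

Representatives are sent as bit strings of fixed length. Unused strings are decoded as a default member of $\mathcal F_\varepsilon$.

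*Arbitrary controllers.* Take $\varepsilon=\delta$ and start with base set-points zero. In every frame, all nodes send their representatives. Each node takes the minimizer over $\mathcal X$ of their sum as its next base set-point. By Lemma 2 and (19), all set-points are eventually within $O(\delta)$ of $x^*$. Now (17) proves (i).

*Settling controllers.* Fix an exponent $\gamma$ allowed by Lemma 8. To a list $\phi=(\phi_1,\dots,\phi_n)\in\mathcal F_\varepsilon^n$, associate:

- the minimizer $\hat x(\phi)$ of $\sum_j\phi_j$ over $\mathcal X$;
- a nearest point $z(\phi)$ to $\hat x(\phi)$ in $K\varepsilon\mathbb Z^m$, where the constant $K$ is chosen below;
- nearest integer vectors $q_j(\phi)$ to $\nabla\phi_j(\hat x(\phi))/\varepsilon$ for $j\ge2$, and $q_1(\phi)=-\sum_{j\ge2}q_j(\phi)$.

Each of the $m$ coordinates of $q(\phi)$ belongs to $Z_N$, with $N=\lceil C/\varepsilon\rceil$. Apply the code of Lemma 8 to each coordinate, and define

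$$\mathsf s(\phi)=\mathbf 1z(\phi)+7\delta\,\sigma(q(\phi)).$$

Let $A=CN^\gamma\ge1$ bound the amplitude of the code. Take

$$\varepsilon=C_2\delta^{1/(1+\gamma)},$$

with $C_2$ large enough that $\delta A\le\varepsilon$.

Node $i$ stores a list $\phi^i$. Its own entry always equals $\hat f_i$, and the other entries start at the default value. Its base set-point is $\mathsf s_i(\phi^i)$. A frame has three stages.

1. Node $i$ tests whether its first reading is within $3\delta$ of $(\mathcal L\mathsf s(\phi^i))_i$.
2. Each node sends one bit, equal to 1 exactly when its test failed.
3. A node that failed its test or heard a 1 sends its representative and decodes the others. It updates their entries at the end of the frame. Every other node sends zeros and keeps its list.

If a test fails in a sufficiently late frame, all nodes finish that frame with the list $(\hat f_1,\dots,\hat f_n)$. By (18), no test fails afterwards. In every case, therefore, all tests eventually pass and the set-points become constant. When $w=0$, it follows that $x\to\Gamma s$. The controller is settling.

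It remains to bound the error when all tests pass. The lists need not agree, since an earlier disturbance may have corrupted them. Write $\hat x^i,z^i,q^i$ for the quantities associated with $\phi^i$, and put $z=(z^1,\dots,z^n)$. The tests and (18) give

$$\big|(\mathcal Lz)_i+7\delta\,\Delta_i(\sigma,\mathbf q)\big|\le6\delta, \tag{20}$$

where the mismatch is taken coordinatewise.

Since $|\Delta_i|\le4\sqrt mA$, we obtain $\|\mathcal Lz\|\le34\sqrt m\,\varepsilon$. By connectedness, $|z^i-z^j|\le C_3\varepsilon$, where $C_3$ depends only on $\mathcal L$ and $m$. Choose $K=C_3+1$. All the grid points $z^i$ must then coincide. In particular, $|\hat x^i-\hat x^1|=O(\varepsilon)$.

Now (20) gives $|\Delta_i|\le6/7$, so Lemma 8 implies $\sum_iq_i^i=0$. Using $\phi_j^j=\hat f_j$, inequality (19) and Lipschitz continuity, we find

$$\begin{aligned}
\sum_{j\ge2}\nabla f_j(\hat x^1)
&=\varepsilon\sum_{j\ge2}q_j^j+O(\varepsilon)\\
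&=-\varepsilon q_1^1+O(\varepsilon)\\
&=\sum_{j\ge2}\nabla\phi_j^1(\hat x^1)+O(\varepsilon).
\end{aligned}$$

Also $\nabla f_1(\hat x^1)=\nabla\phi_1^1(\hat x^1)+O(\varepsilon)$. Lemma 2, with $\hat F=\sum_j\phi_j^1$, gives $|\hat x^1-x^*|=O(\varepsilon)$.

All set-points are therefore within $O(\varepsilon)$ of $x^*$. By (17), the accuracy is $O(\delta^{1/(1+\gamma)})$. Letting $\gamma$ decrease to $(n-1)/n$, or taking equality for rational weights, proves (ii) and completes Theorem 5. ∎

### 4.5 Auxiliary variables

Only the upper bound in Theorem 6 for $k\ge1$ remains. Fix $0<a<a_k$, and choose $\gamma>(n-1)/n$ with $a\gamma<1-a+k/m$. Since $a<1$, there is $\tau\in(0,1)$ such that

$$\tau a\gamma<1-a,\qquad(1-\tau)a\gamma<k/m. \tag{21}$$

Use the settling controller with $\varepsilon=\delta^a$. The proof of Lemma 8 associates $mS$ symbols with $q(\phi)$. Assign at most $\lceil\tau S\rceil$ of them to each decision coordinate and at most $\lceil(1-\tau)mS/k\rceil$ to each auxiliary coordinate. Pack each group with a separating vector, and extend $z(\phi)$ by zeros.

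By (15), (16) and (21), after multiplication by $7\delta$ the two kinds of signals have amplitudes

$$O(\delta N^{\tau\gamma}\log N)=o(\varepsilon),\qquad O(\delta N^{(1-\tau)m\gamma/k}\log N)=o(1).$$

Thus the auxiliary states are ultimately bounded by $B$ when $\delta$ is small.

The decision coordinates of (20) again force all $z^i$ to agree. Taken in every coordinate, (20) then forces all $mS$ symbol mismatches to vanish at every node. Equation (14) gives $\sum_iq_i^i=0$, and the last part of Section 4.4 gives accuracy $O(\delta^a)$. Letting $a$ increase to $a_k$ proves Theorem 6. ∎

## 5. APPLICATION TO BUILDING TEMPERATURE REGULATION

Consider the four-zone building of Liu et al. (2014). Its zones form a cycle with weights $0.02\ {\rm s}^{-1}$. The costs are squared deviations from preferred temperatures, and the admissible interval is $[23,28]$ °C. With temperatures measured from $25.5$ °C, this is model (3). The disturbance represents wall losses and radiation, divided by the heat capacity of a zone.

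The preference profiles

$$(25,\ 25.5,\ 26,\ 26.5)\qquad\text{and}\qquad(26.5,\ 26,\ 25.5,\ 25)$$

both have optimum $25.75$ °C. Taking zone 1 from the second profile and the other zones from the first gives optimum $26.125$ °C. By Lemma 7, any controller that is exact on the first two profiles can be left with a permanent error of $0.375$ °C on the third. The heat loads that cause this error decay as fast as the controller's undisturbed errors. A faster controller is therefore defeated by smaller loads.

Liu et al. use the gain $(t+1)^{-0.8}$. By Theorem 4, an undisturbed error of that order is compatible with tolerance of $L^p$ loads exactly when $1\le p\le5/4$. For square-integrable loads, the best power rate is $t^{-1/2}$, attained by (5) with $\alpha=\kappa=(t+1)^{-1/2}$.

For persistent loads of size $\delta$, the best accuracy of a settling controller has order $\delta^{4/7}$. Reaching order $\delta$ requires temperatures that keep moving on some undisturbed runs.

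## 6. CONCLUSION

For smooth strongly convex problems solved through a fixed diffusive coupling, the persistence condition limits every controller: a regular rate is compatible with tolerance of $L^p$ disturbances exactly when its $p$-th power is not integrable. We also found the optimal error exponents under persistent disturbances, and the improvement that auxiliary variables give to settling controllers.

The nonlinear controllers of Theorems 5 and 6 establish attainability. They use the exact weights, and their frames can be very long. We have not determined the optimal transient length or whether the $o(1)$ loss for irrational weights is necessary. Uncertain weights and different constraint sets at different nodes also remain open.
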